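# Critical frontiers of polynomial size for nonconvex optimization with many objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual bounds for approximating a Pareto frontier grow exponentially with the number $m$ of objectives. We show that this growth disappears when each trade-off is computed only to approximate criticality. Suppose that the objectives have Lipschitz continuous gradients, and that each starts within $\Delta$ of its infimum. For $0<\varepsilon\le\Delta$, we construct one list of $(2m)^{O((\Delta/\varepsilon)^3)}$ points that serves all monotone, translation-equivariant scalarizations. For each of them, it contains an $\varepsilon$-critical point that is no worse than the starting point. Criticality is measured by the optimal value of the direction subproblem, and convexity is not required. We prove that the cubic order of the exponent is optimal, even for Chebyshev scalarizations, when $\Delta/\varepsilon$ is large and $m\ge(\Delta/\varepsilon)^8$. If no objective may carry a weight above $1/r$, both results hold with $m/r$ in place of $m$. In particular, for fixed $m/r$, the size of the list and the number of gradient evaluations of our randomized method do not depend on the number of objectives.

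**Keywords:** multiobjective optimization, nonmonotone method, Pareto frontier, scalarization, worst-case complexity.

## 1 Introduction

A multiobjective problem rarely has one point that is best for all its objectives. The choice among compromises belongs to a decision maker, whose preferences are often unknown during the computation. One therefore wants a finite list that will be useful whatever these preferences turn out to be.

The classical way to build such a list is to discretize the objective space or the parameters of a scalarization. Papadimitriou and Yannakakis [14] showed that bounded problems have $\varepsilon$-approximate frontiers whose size is of order $\varepsilon^{-(m-1)}$, and this order is tight in general [1]. Local methods that maintain lists meet a similar dependence on $m$. The bound for Direct Multisearch has the factor $\varepsilon^{-2m}$ [3], and front descent methods explore along subsets of the objectives [10]. A single Pareto critical point, in contrast, can be approximated by the steepest descent method [5] in a number of iterations that does not depend on $m$ [6].

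Mita, Fukuda and Yamashita [13] extended the nonmonotone line searches of [7, 18] to this setting. They also introduced a hybrid rule, in which only a prescribed number of objectives must pass the monotone Armijo test. It was the fastest rule in their experiments, but restarting it from random points did not always give a satisfactory frontier. They closed by asking for nonmonotone techniques that produce good frontiers when the objectives are numerous and complicated.

In this work, we answer a worst-case form of that question. For nonconvex problems, a global approximation of the frontier may need exponentially many points (Proposition 6.2). So we ask the list to give every decision maker what a local solver, run for that person alone, would guarantee: an approximately critical point that is no worse than the starting point. We call such a list a *critical frontier*. Motivated by the hybrid rule, we also consider decision makers who look at the mean of the $r$ worst objectives instead of the single worst one.

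Let $L$ be a Lipschitz constant of the gradients, and let $\Delta$ bound the initial gap of each objective. Let $G\in[\sqrt{L\Delta},\infty]$ bound the gradient norms, so that $G=\infty$ imposes nothing. We prove that the smallest critical frontier has worst-case size

$$
\left(\frac mr\right)^{\Theta(KT)},\qquad T:=\frac{\Delta}{\varepsilon},\qquad K:=\min\left\{\frac{G^2}{L\varepsilon},\,T^2\right\},\tag{1}
$$

whenever $T$ exceeds an absolute constant and $m/r\ge T^8$. The upper bound, with base $2m/r$, holds for all $T\ge1$ and $1\le r\le m$. Thus the degree is of order $T^3$ without a gradient bound, and of order $T^2$ when $G^2$ is comparable to $L\Delta$. We know of no earlier bound that is polynomial in $m$ for this task.

Several related works have different aims. Objectives are sampled in [17] to find one stationary point, and [11] seeks a few points such that each objective is well served by one of them. The guarantees of [3, 10] also differ from ours and are not implied by it. Our upper bound combines Maurey's sampling argument [15], the use of online methods to construct covers [19], and the averaging scheme of [9]. Enumerating sparse combinations is familiar from game theory [12].

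The lower bound is the harder part. A maximum of many functions tends to be nearly critical wherever many of them are tied, and such points would make a short list possible. We construct a problem in which ties never have this effect. The construction proceeds in stages, as does the single-objective one in [2], and it uses separating families as in [8]. It bounds the size of every list, including lists built with full knowledge of the objectives.

The paper is organized as follows. Section 2 defines critical frontiers. Section 3 presents the method, and Section 4 proves the upper bound. Section 5 proves the lower bound. Section 6 relates critical frontiers to Pareto frontiers, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones, $t_+:=\max\{t,0\}$, and $\#S$ for the cardinality of $S$. Inequalities between vectors are componentwise, and $JF$ is the Jacobian of $F$. All constants hidden in $O(\cdot)$ are absolute. If $\phi$ is a maximum of finitely many continuously differentiable functions, its directional derivative $\phi'(x;d)$ is the largest one among the active functions. Its *slope* is

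$$
\operatorname{sl}\phi(x):=\max_{\|d\|\le1}\,\bigl(-\phi'(x;d)\bigr).
$$

### 2.1 The multiobjective optimization problem

We consider the minimization of $F=(F_1,\dots,F_m)^\top$ over $\mathbb R^n$, from a given point $x^0$.

**Assumption 2.1.** *Each $F_i$ has an $L$-Lipschitz continuous gradient, and satisfies $F_i(x^0)-\inf F_i\le\Delta$ and $\|\nabla F_i(x)\|\le G$ for all $x$. Here $L,\Delta>0$ and $\sqrt{L\Delta}\le G\le\infty$.*

We fix $\varepsilon\in(0,\Delta]$ and define $T$ and $K$ by (1). Then $1\le T\le K\le T^2$. Recall from [5] that $x$ is Pareto critical if and only if

$$
\theta_{\rm sd}(x):=\min_d\Big\{\max_i\nabla F_i(x)^\top d+\tfrac12\|d\|^2\Big\}
$$

is zero.

### 2.2 Scalarizations and critical frontiers

Fix $r\in\{1,\dots,m\}$ and put $p:=m/r$. Let $\operatorname{top}_r(y)$ be the mean of the $r$ largest entries of $y\in\mathbb R^m$. Equivalently,

$$
\operatorname{top}_r(y)=\max_{w\in\mathcal W}w^\top y,\qquad
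\mathcal W:=\{w\mid 0\le w_i\le 1/r,\ \mathbf 1^\top w=1\}.
$$

**Definition 2.1.** *A function $U\colon\mathbb R^m\to\mathbb R$ is an* $r$-scalarization *if $U(y)-U(y')\le\operatorname{top}_r(y-y')$ for all $y,y'$.*

The $1$-scalarizations are exactly the monotone functions with $U(y+t\mathbf 1)=U(y)+t$. They include all weighted sums with weights in the unit simplex, and the Chebyshev functions $\max_i(y_i-C_i)$ with a reference vector $C\in\mathbb R^m$. They also include the $q$-th smallest entry of $y-C$, which is nonpositive exactly when at least $q$ objectives meet their reference values. This is the form of the test in [13, Algorithm 5]. For general $r$, examples are $w^\top y$ with $w\in\mathcal W$, and

$$
U_C(y):=\operatorname{top}_r(y-C).
$$

We measure criticality by the usual optimality function for minimax and composite problems [4, 16]:

$$
\theta_U(x):=\min_d\big\{U(F(x)+JF(x)d)+L\|d\|^2\big\}-U(F(x))\le0.\tag{2}
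$$

For a weighted sum, $\theta_U(x)=-\|JF(x)^\top w\|^2/(4L)$. Thus $\varepsilon$ below is on the scale of a squared gradient norm.

**Definition 2.2.** *A point $x$ is an* $\varepsilon$-solution *for $U$ if $\theta_U(x)\ge-\varepsilon$ and $U(F(x))\le U(F(x^0))$. A set is an* $(\varepsilon,r)$-critical frontier *if it contains an $\varepsilon$-solution for every $r$-scalarization.*

**Lemma 2.1.** *Under Assumption 2.1, every $r$-scalarization $U$ satisfies the following for all $x$ and $d$.*

1. $|U(F(x+d))-U(F(x)+JF(x)d)|\le\frac L2\|d\|^2$.
2. $U(F(x))\ge U(F(x^0))-\Delta$.
3. $|\theta_{\rm sd}(x)|\le 2L|\theta_U(x)|$.

*Proof.* We have $U(y)-U(y')\le\max_i(y_i-y_i')$. The first two claims follow from Taylor's bound and from the definition of $\Delta$. Also, $\theta_U(x)\le\min_d\{\max_i\nabla F_i(x)^\top d+L\|d\|^2\}=\theta_{\rm sd}(x)/(2L)$. □

In particular, every $\varepsilon$-solution is approximately Pareto critical. The next lemma is a standard proximal argument (see [4]).

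**Lemma 2.2.** *Under Assumption 2.1, let $\Phi:=U_C\circ F$ and suppose that $\theta_{U_C}(x)\ge-\varepsilon$. Then there is $\hat x$ with $\Phi(x)-2\varepsilon\le\Phi(\hat x)\le\Phi(x)$ and $\operatorname{sl}\Phi(\hat x)\le5\sqrt{L\varepsilon}$.*

*Proof.* Since $\Phi$ is continuous and bounded below, $\Phi+3L\|\cdot-x\|^2$ has a minimizer $\hat x$. Put $s:=\|\hat x-x\|$. By (2) and Lemma 2.1,

$$
\Phi(x)-\varepsilon-\tfrac32Ls^2\le\Phi(\hat x)\le\Phi(x)-3Ls^2.
$$

Hence $\frac32Ls^2\le\varepsilon$, which gives the first claim. Minimality gives $\operatorname{sl}\Phi(\hat x)\le6Ls\le5\sqrt{L\varepsilon}$. □

## 3 A nonmonotone branching method

Let $k:=\lceil192K\rceil$. Given a point $x$ and indices $i_1,\dots,i_k$, define $d^1:=0$ and

$$
d^{t+1}:=\frac{t-1}{t+1}\,d^t-\frac{\nabla F_{i_t}(x)}{L(t+1)},\qquad
\bar d:=\frac2{k(k+1)}\sum_{t=1}^k t\,d^t.\tag{3}
$$

When the indices are independent and uniform on $\{1,\dots,m\}$, we call $\bar d$ a *sampled direction* at $x$. It involves at most $k$ objectives, and any objective may increase along it.

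**Algorithm 1: Nonmonotone branching method**

1. Set $B=\lceil(2p)^{2k}\rceil$, $X^0=\{x^0\}$ and $j=0$.
2. For each $x\in X^j$, generate $B$ independent sampled directions $\bar d$ at $x$. Let $X^{j+1}$ consist of all the points $x+\bar d$.
3. Set $j=j+1$. If $j<\lceil2T\rceil$, return to Step 2.
4. Output $X^0\cup\dots\cup X^j$.

We will show that the directions generated at a point contain a substitute for every possible step. In the rest of this section, put $\bar G:=\sqrt{6L\varepsilon K}$ and fix $x$ with $\|\nabla F_i(x)\|\le\bar G$ for all $i$. The cost of replacing $d$ by $d'$ in (2) is at most

$$
\Gamma(d',d):=\operatorname{top}_r\big(JF(x)(d'-d)\big)+L\|d'\|^2-L\|d\|^2.
$$

The function $\Gamma$ is convex in $d'$ and satisfies $\Gamma(d'',d)\le\Gamma(d'',d')+\Gamma(d',d)$. Define

$$
Z:=\{-JF(x)^\top w/(2L)\mid w\in\mathcal W\}.
$$

**Lemma 3.1.** *For each $z\in Z$, a sampled direction satisfies $\Gamma(\bar d,z)\le\varepsilon/4$ with probability at least $p^{-k}/2$.*

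*Proof.* Write $z=-JF(x)^\top w/(2L)$. Using this $w$ in the maximum that defines $\operatorname{top}_r$, we obtain $\Gamma(d',z)\ge L\|d'-z\|^2\ge0$ for all $d'$.

Consider first a different law for the indices. Given the past, let $i_t$ be uniform on the positions of the $r$ largest entries of $JF(x)(d^t-z)$, with ties broken by index. Put $\xi^t:=\nabla F_{i_t}(x)+2Ld^t$, so that $d^{t+1}=d^t-\xi^t/(L(t+1))$. By induction $\|d^t\|\le\bar G/(2L)$, and hence $\|\xi^t\|\le2\bar G$. The conditional mean of $(\xi^t)^\top(d^t-z)$ is $\Gamma(d^t,z)+L\|d^t-z\|^2$.

Let $A_t:=\mathbb E\|d^t-z\|^2$. Expanding $A_{t+1}$ and multiplying by $Lt(t+1)/2$ gives

$$
t\,\mathbb E\,\Gamma(d^t,z)\le\frac L2\big(t(t-1)A_t-t(t+1)A_{t+1}\big)+\frac{2\bar G^2}L.
$$

Summing over $t$ and using convexity, we get

$$
\mathbb E\,\Gamma(\bar d,z)\le\frac{4\bar G^2}{L(k+1)}\le\frac\varepsilon8.
$$

By Markov's inequality, the desired event has probability at least $1/2$ under this law. Every index sequence has probability $0$ or $r^{-k}$, so at least $r^k/2$ of the $m^k$ sequences belong to the event. □

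**Lemma 3.2.** *There is $Z_0\subseteq Z$ with $\#Z_0\le2p^{k^2}$ such that, for every $d\in\mathbb R^n$, some $z_0\in Z_0$ satisfies $\Gamma(z_0,d)\le\varepsilon/4$.*

*Proof.* Put $\eta:=\varepsilon/(8\bar G)$. For a sequence of $k^2$ indices, let $\hat z$ be the mean of the corresponding vectors $-\nabla F_i(x)/(2L)$. Take $z=-JF(x)^\top w/(2L)\in Z$. If the indices are drawn independently from $w$, then

$$
\mathbb E\|\hat z-z\|^2\le\bar G^2/(2Lk)^2\le\eta^2/64,
$$

so $\|\hat z-z\|\le\eta/2$ with probability at least $1/2$. Since $w_i\le p/m$, this event has probability at least $p^{-k^2}/2$ under uniform sampling. The events associated with points at distance greater than $\eta$ are disjoint. Thus a maximal subset $Z_0\subseteq Z$ with mutual distances greater than $\eta$ has at most $2p^{k^2}$ elements.

Given $d$, let $z$ minimize $\Gamma(\cdot,d)$. Then $\Gamma(z,d)\le0$, and the optimality condition shows that $z\in Z$. Choose $z_0\in Z_0$ with $\|z_0-z\|\le\eta$. Since both points have norm at most $\bar G/(2L)$, we have $\Gamma(z_0,d)\le\Gamma(z_0,z)\le2\bar G\eta=\varepsilon/4$. □

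## 4 Complexity of the method

We now show that the tree generated by Algorithm 1 contains a descending branch for every scalarization.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and $0<\varepsilon\le\Delta$. With probability at least $1-e^{-k}$, the output of Algorithm 1 is an $(\varepsilon,r)$-critical frontier. The number of output points and the number of evaluations of individual gradients are both at most $(2m/r)^{O(KT)}$.*

*Proof.* Put $D:=\lceil2T\rceil\le k$. There are at most $2B^D$ output points, and each costs at most $k$ gradient evaluations. Since $B\le(2p)^{2k+1}$, the stated counts follow.

Let $\Omega$ be the closed ball with center $x^0$ and radius $\Delta/\sqrt{L\varepsilon}$. Assumption 2.1 gives $\|\nabla F_i(x^0)\|\le\sqrt{2L\Delta}$. Hence, on $\Omega$,

$$
\|\nabla F_i(x)\|\le\min\big\{G,\ \sqrt{L\varepsilon}\,(\sqrt{2T}+T)\big\}\le\bar G.
$$

Call a point $x\in\Omega$ processed in Step 2 *complete* if, for every $d$, one of its sampled directions satisfies $\Gamma(\bar d,d)\le\varepsilon/2$. By Lemmas 3.1 and 3.2, given the past, such a point fails to be complete with probability at most $2p^{k^2}\exp(-Bp^{-k}/2)$. At most $B^D$ points are processed. The logarithm of the resulting union bound is at most

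$$
4k^2\ln(2p)-\tfrac12(4p)^k\le p\big(4k^2-\tfrac124^k\big)\le-k.
$$

Assume from now on that all processed points in $\Omega$ are complete.

Fix any $r$-scalarization $U$. Let $x$ be complete with $\theta_U(x)<-\varepsilon$, let $d$ attain the minimum in (2), and choose $\bar d$ with $\Gamma(\bar d,d)\le\varepsilon/2$. By Lemma 2.1 and Definition 2.1,

$$
\begin{aligned}
U(F(x+\bar d))&\le U(F(x)+JF(x)d)+L\|d\|^2+\Gamma(\bar d,d)-\tfrac L2\|\bar d\|^2\\
&<U(F(x))-\tfrac\varepsilon2-\tfrac L2\|\bar d\|^2.
\end{aligned}\tag{4}
$$

Starting from $x^0$, follow such directions for as long as $\theta_U<-\varepsilon$. The total decrease is at most $\Delta$ by Lemma 2.1. Each decrease in (4) is at least $\sqrt{L\varepsilon}\,\|\bar d\|$, so the branch remains in $\Omega$. Each decrease also exceeds $\varepsilon/2$, so the branch has fewer than $2T$ steps. It therefore ends before depth $D$, at an $\varepsilon$-solution for $U$. □

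For $r=1$, we may use all $m^k$ index sequences in Step 2, which gives a deterministic method with the same bound. For $r\ge m/2$, the bound is $2^{O(KT)}$, whatever $m$ and $n$ are.

## 5 Optimality of the exponent

We construct many functions that are all maxima of subfamilies of one small family of smooth functions. A reference vector will select the subfamily. Each maximum has slope bounded away from zero until a low level is reached, and a point at that level determines which maximum was selected.

### 5.1 The construction

Let $k,Q,N,W$ be positive integers with $Q\ge16$ and $W\ge1+\ln N$. In this section $k$ is a free parameter. Put

$$
M:=NW+4,\qquad\rho:=4\sqrt M.
$$

A word in $\{1,\dots,Q\}^k$ agrees in more than $k/2$ positions with at most $2^kQ^{k/2}$ words. A greedy choice therefore gives at least $Q^{k/4}$ words, any two of which agree in at most $k/2$ positions. Encode each word as a vector in $\mathbb R^{kQ}$ with $k$ entries equal to $1/\sqrt k$ and all others zero. We obtain a set $\mathcal V$ of unit vectors at mutual distance at least $1$, with $Q^{k/4}\le\#\mathcal V\le Q^k$.

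For each $a=(a_1,\dots,a_W)\in\mathcal V^W$, choose a unit vector $e_a\in\mathbb R^{n_1}$, where $n_1:=\lceil256kW\ln Q\rceil$, so that $e_a^\top e_{a'}\le1/8$ for $a\ne a'$. Normalized random sign vectors have this property with positive probability, because by Hoeffding's inequality a given pair fails with probability at most $e^{-n_1/128}\le Q^{-2kW}$.

Let $b(v):=(1-4\|v\|^2)_+^2$, in any dimension. A *block* of variables consists of $z=(z_1,\dots,z_W)\in(\mathbb R^{kQ})^W$ and $y\in\mathbb R^{n_1}$. For $a\in\mathcal V^W$, define

$$
\begin{aligned}
g_t&:=\|z_t\|^2+1-2\sqrt k\min_{j\in\operatorname{supp}a_t}z_{tj},
&\chi_t&:=\tfrac1{16}\big(1-b(z_t-a_t)\big),\\
\psi_a&:=\max_{1\le t\le W}\Big\{g_t+\sum_{s>t}\chi_s\Big\},
&\omega_a&:=(4e_a^\top y-3\|y\|)_+,\\
h_a&:=\|y\|^2-2\omega_a^2,
&\gamma_a&:=b(z-a)\big(1+\tanh(e_a^\top y)\big),
\end{aligned}
$$

and $f_a:=\psi_a+h_a-\gamma_a$. Note that $|h_a|\le\|y\|^2$ and $0\le\gamma_a\le2$. The term $\psi_a$ leads $z_1,z_2,\dots$ to $a_1,a_2,\dots$ in turn. The term $\gamma_a$ then pushes $y$ into the cone $\{\omega_a>0\}$, along whose axis $h_a$ decreases quadratically. These cones are disjoint, because $\|e_a+e_{a'}\|\le3/2$.

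We use $N$ blocks, $x=(z^1,y^1,\dots,z^N,y^N)$. For a *label* $\mathbf a=(a^1,\dots,a^N)\in(\mathcal V^W)^N$, define

$$
\phi_{\mathbf a}(x):=\Xi(x)+\max_{1\le\ell\le N}\big\{f_{a^\ell}(z^\ell,y^\ell)-\ell W\big\},
$$

where $\Xi:=\Xi_z+\Xi_y$ and

$$
\Xi_z:=\sum_{\ell,t}(\|z_t^\ell\|-2)_+^2,\qquad\Xi_y:=16\sum_\ell(\|y^\ell\|-\rho)_+^2.
$$

**Lemma 5.1.** *There is a family $\mathcal P$ of at most $NWkQ\,(4^{W+3}kW\ln Q+1)$ functions such that every $\phi_{\mathbf a}$ is the maximum of a subfamily. Each $P\in\mathcal P$ has an $O(1)$-Lipschitz gradient and satisfies $P(0)\le1$ and $P\ge-k-33M$.*

*Proof.* A *test* is a tuple $E=(E_1,\dots,E_W,E',E'')$ with $E_t\subseteq\mathcal V$ and $E',E''\subseteq\mathcal V^W$. It *accepts* $a$ if $a_t\in E_t$ for all $t$ and $a\in E'\cap E''$.

Fix $a$ and a tuple of competitors $(v_1,\dots,v_W,a',a'')$, one for each set of a test. With probability at least $4^{-W-2}$, a uniformly random test accepts $a$ and excludes every competitor that differs from the corresponding entry of $(a_1,\dots,a_W,a,a)$. There are at most $Q^{4kW}$ choices of $a$ and competitors. By a union bound, some collection of at most $4^{W+3}kW\ln Q+1$ tests contains such a test for every choice.

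For each block $\ell$, each $t\le W$, each coordinate $j\le kQ$ and each test $E$ in this collection, write $(z,y)=(z^\ell,y^\ell)$ and define

$$
\begin{aligned}
P:={}&\Xi-\ell W+\|z_t\|^2+1-2\sqrt k\,z_{tj}
+\frac1{16}\sum_{s>t}\Big(1-\sum_{v\in E_s}b(z_s-v)\Big)\\
&+\|y\|^2-2\sum_{a\in E'}\omega_a^2-\sum_{a\in E''}\gamma_a.
\end{aligned}
$$

The families $\{b(z_s-v)\}_v$, $\{\omega_a^2\}_a$ and $\{\gamma_a\}_a$ consist of nonnegative functions. At any point, at most one member of each family is nonzero.

Given a label, select the functions $P$ for which $j\in\operatorname{supp}a_t^\ell$ and $E$ accepts $a^\ell$. Every selected function subtracts the terms belonging to $a^\ell$. Taking the nonzero members at the given point as competitors, we find an accepting test that subtracts no other nonzero term. Hence the maximum of the selected functions is exactly $\phi_{\mathbf a}$.

Each member of the three families has an $O(1)$-Lipschitz gradient. For $\omega_a^2$, this follows from $\nabla\omega_a^2=2\omega_a(4e_a-3y/\|y\|)$ and $\omega_a\le\|y\|$. The gradient of a member vanishes wherever the member does. So, when the gradient of one of the sums over $E_s$, $E'$ or $E''$ is compared at two points, at most two members contribute. The sum over $s$ and the function $\Xi$ are separable. Thus $\nabla P$ is $O(1)$-Lipschitz.

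Finally, $P(0)=1-\ell W+(W-t)/16\le1$. The lower bound follows from $\|z_t\|^2-2\sqrt k z_{tj}\ge-k$, from $\Xi-\|y\|^2\ge-2\rho^2=-32M$, and from $\ell W+2\le M$. □

### 5.2 Estimates of the slope

In one block, put $\delta_t:=\|z_t-a_t\|^2$. The function $g_t$ is convex and vanishes at $a_t$. Since a minimum is at most a mean, $g_t\ge\delta_t$. Also, $\chi_t=\delta_t/2-\delta_t^2$ for $\delta_t\le1/4$, and $\chi_t=1/16$ otherwise. Therefore

$$
0\le2\chi_t\le\delta_t\le g_t.\tag{5}
$$

We call a direction *admissible* if the derivative of $\Xi$ along it is nonpositive. An *inward* direction fixes $y$ and moves each $z_t$ by $\lambda_t(a_t-z_t)$, with $\lambda_t\ge0$. Along it, writing primes for directional derivatives, we have

$$
g_t'\le-\lambda_tg_t,\qquad\chi_t'\le0,\qquad\gamma_a'\ge0,\tag{6}
$$

$$
\big((\|z_t\|-2)_+^2\big)'\le-2\lambda_t(\|z_t\|-2)_+(\|z_t\|-1).\tag{7}
$$

In particular, it is admissible. If $\delta_t\le1/8$, we also have $\chi_t'=-\lambda_t(\delta_t-4\delta_t^2)\le-\lambda_t\chi_t$. When all $\lambda_t=1$, (6) gives

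$$
f_a'\le-\psi_a+W/16.\tag{8}
$$

**Lemma 5.2.** *There is an absolute constant $c_1>0$ with the following property. If a block satisfies $\|z_t\|\le3$ for all $t$ and $f_a\ge-6M$, then some admissible unit direction in that block satisfies*

$$
f_a'\le-c_1\sqrt{1+(|f_a|-W)_+}.
$$

*Proof.* Let $\nu$ be the largest value of $-f_a'$ over admissible directions of norm at most one in the block. Since $\delta_t\le16$, we have $\delta_t\le256\chi_t$.

*Step 1: large $\psi_a$.* The direction in (8) has squared norm at most $16W$. Hence

$$
\nu\ge\sqrt{\psi_a}/8\qquad\text{if }\psi_a\ge W.\tag{9}
$$

*Step 2: moderate $\psi_a$.* Put $\alpha:=1/96$ and suppose that $\psi_a\ge3\alpha$. Let $\sigma_t:=\sum_{s\le t}\chi_s$ and $\beta:=\psi_a-\sigma_W$. By (5), the term $t=1$ in $\psi_a$ shows that $\beta\ge0$. Moreover,

$$
g_t\le\beta+\sigma_t,\quad\text{with equality if $t$ is active in $\psi_a$.}\tag{10}
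$$

Take the inward direction with $\lambda_t:=1/(\alpha+\sigma_t)$. Its squared norm is at most

$$
256\sum_t\frac{\chi_t}{(\alpha+\sigma_t)^2}
\le256\sum_t\Big(\frac1{\alpha+\sigma_{t-1}}-\frac1{\alpha+\sigma_t}\Big)\le\frac{256}\alpha.
$$

Let $t$ be active. If $\beta+\sigma_t\ge\alpha$, then $\lambda_tg_t\ge1/2$, so the $t$-th term of $\psi_a$ has derivative at most $-1/2$.

Otherwise $\beta<\alpha$, $\sigma_t<\alpha$ and $\sigma_W>2\alpha$. Let $q>t$ be the first index with $\sigma_q\ge2\alpha$. By (5) and (10), $\chi_q\le\beta+\sigma_{q-1}<3\alpha$, and so $\sigma_q<5\alpha$. For $s\le q$, it follows that $\delta_s<6\alpha<1/8$ and $\lambda_s\ge1/(6\alpha)$. The derivative of the $t$-th term is then at most

$$
-\sum_{t<s\le q}\lambda_s\chi_s\le-\frac{\sigma_q-\sigma_t}{6\alpha}\le-\frac16.
$$

Thus $\nu$ is at least an absolute positive constant whenever $\psi_a\ge1/32$.

*Step 3: the variable $y$.* Write $y=\zeta e_a+y_\perp$ with $e_a^\top y_\perp=0$, and put $R:=\|y\|$. The direction $-y_\perp$ is admissible, leaves $\gamma_a$ unchanged and does not decrease $\omega_a$. Hence $\nu\ge2\|y_\perp\|$, which is at least $R/3$ if $\|y_\perp\|\ge|\zeta|/4$.

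Along the direction $e_a$, we have

$$
f_a'\le2\zeta-4\omega_a-b(z-a)(1-\tanh^2\zeta).\tag{11}
$$

Suppose that $\|y_\perp\|<|\zeta|/4$. If $\zeta>0$, then $\omega_a\ge0.9\zeta$. So, for either sign of $\zeta$, (11) is at most $-|\zeta|\le-R/3$. This direction is admissible unless $\zeta>0$ and $R>\rho$.

In that exceptional case, $h_a\le R^2-1.62\zeta^2\le-R^2/2\le-8M$. Then $\psi_a\ge f_a+8M\ge\max\{2M,|f_a|/3\}$, and (9) proves the lemma. We may therefore assume that $\nu\ge R/3$.

*Step 4: small $\psi_a$ and $R$.* Suppose that $\psi_a<1/32$ and $R\le1/20$. Then $\sum_t\chi_t\le\psi_a<1/32$, so every $\delta_t<1/4$ and $\delta_t\le4\chi_t$. Hence $\|z-a\|^2<1/8$ and $b(z-a)\ge1/4$. The direction $e_a$ is admissible, and (11) gives $\nu\ge1/10$.

Steps 2–4 bound $\nu$ below by an absolute positive constant. Since $|f_a|\le\psi_a+R^2+2$, inequality (9) and $\nu\ge R/3$ now yield

$$
1+(|f_a|-W)_+\le3+R^2+(\psi_a-W)_+=O(\nu^2).\qquad\square
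$$

The offsets $\ell W$ allow us to combine these directions, even if all blocks are tied.

**Lemma 5.3.** *There is an absolute constant $c_2>0$ such that, for every label, $\phi:=\phi_{\mathbf a}$ satisfies the following.*

1. *If $\phi(x)\ge-M$, then $\operatorname{sl}\phi(x)\ge c_2$.*
2. *If $\phi(x)\ge100M$, then $\operatorname{sl}\phi(x)\ge\sqrt{\phi(x)}/4$.*

*Proof.* We first show that

$$
\operatorname{sl}\phi\ge3\sqrt{\Xi_y}\qquad\text{if }\Xi_y\ge4M.\tag{12}
$$

Move each $y^\ell$ radially toward zero at speed $s_\ell:=(\|y^\ell\|-\rho)_+$. This direction has norm $\sqrt{\Xi_y}/4$, and $\Xi_y'=-2\Xi_y$. Since $h_a$ is homogeneous of degree two, $f_{a^\ell}'\le2s_\ell^2+(2\rho+1)s_\ell$. Using $s_\ell\le\sqrt{\Xi_y}/4$, $\rho\le2\sqrt{\Xi_y}$ and $\Xi_y\ge16$, we bound this by $\frac54\Xi_y$. This proves (12).

For the first statement, we may now assume that $\Xi_y<4M$. If some $\|z_t^\ell\|>3$, moving only that variable inward gives $\operatorname{sl}\phi\ge1$ by (6) and (7). Otherwise $\Xi\le5M$, and every active block satisfies

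$$
f_{a^\ell}=\phi-\Xi+\ell W\ge-6M.
$$

By Lemma 5.2, each active block has an admissible direction with $f_{a^\ell}'\le-1$ and squared norm at most $c_1^{-2}/(1+(|f_{a^\ell}|-W)_+)$. The active values lie in an arithmetic progression with difference $W$. So, for each integer $j\ge0$, at most two of them have modulus in $[jW,(j+1)W)$. The sum $d$ of these directions therefore satisfies $\phi'(x;d)\le-1$ and

$$
c_1^2\|d\|^2\le4+\frac2W\sum_{j=1}^N\frac1j\le6.
$$

For the second statement, (12) suffices if $\Xi_y\ge\phi/8$. Suppose that $\Xi_y<\phi/8$, and move all $z_t^\ell$ inward with $\lambda_t=1$. In every block, $|h_{a^\ell}|\le\|y^\ell\|^2\le32M+\Xi_y/8$. Thus an active block satisfies

$$
\Xi_z+\psi_{a^\ell}-W/16\ge\phi-\tfrac98\Xi_y-33M\ge\phi/2,
\qquad\Xi_z\le\phi+33M.
$$

By (7) and (8), $\phi'\le-\phi/2$. Since $\|z_t-a_t\|\le3+(\|z_t\|-2)_+$, the squared norm of the direction is at most $18M+2\Xi_z\le3\phi$. The conclusion follows. □

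### 5.3 The lower bound

The functions in $\mathcal P$ have initial gaps of order $k+M$, which may be too large. We add a scalar variable that makes them start at their infima. One further objective forces this variable to move.

**Theorem 5.1.** *There are absolute constants $c,T_0>0$ with the following property. Let $L,\Delta,\varepsilon>0$ and $\sqrt{L\Delta}\le G\le\infty$, and suppose that $T\ge T_0$ and $m/r\ge T^8$. Then some problem with $m$ objectives and $n\le m$ variables satisfies Assumption 2.1, and every set containing an $\varepsilon$-solution for each $U_C$, $C\in\mathbb R^m$, has at least $(m/r)^{cKT}$ points.*

*Proof.* *Step 1: the objectives.* For $H\ge1$, let $\vartheta_H$ be the odd function whose derivative is $1$ on $[0,H]$, decreases linearly to $0$ on $[H,3H]$, and is $0$ afterwards. Its range is $[-2H,2H]$. Put

$$
H:=k+200M,\qquad H_0:=\sqrt{3H}+100M+1,\qquad D(u):=2\vartheta_H(u_+^2).
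$$

Then $M\le H_0\le H$, $0\le D\le4H$, $0\le D'\le\sqrt{12D}$, and $D'$ is $O(1)$-Lipschitz. Define

$$
F_0(x,u):=\vartheta_{H_0}(u+100M),\qquad
F_P(x,u):=\vartheta_H\big(P(x)-D(u)\big),\quad P\in\mathcal P,
$$

with starting point $(0,\sqrt{3H})$. At this point $D=4H$, so each $F_P$ equals its infimum $-2H$. The initial gap of $F_0$ is at most $3H_0$.

By Lemma 5.1, $P\ge-H$, and hence $\|\nabla P\|^2=O(P+H)$. Wherever $|P-D|\le3H$, we have $P\le7H$, so $\|\nabla(P-D)\|^2=O(H)$. Since $\vartheta_H'$ is $1/(2H)$-Lipschitz, the chain rule shows that all objectives have gradients of squared norm $O(H)$, with a common absolute Lipschitz constant $L_0$.

Repeat each objective $r$ times, and add zero functions to reach $m$ objectives. Step 4 verifies that there is room for this. Given a label $\mathbf a$, set $C_i=0$ for the copies of $F_0$ and of the functions selected in Lemma 5.1. Set $C_i=5H$ for all other objectives. Then

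$$
\Phi_{\mathbf a}:=U_C\circ F=\max\big\{\vartheta_H(\phi_{\mathbf a}(x)-D(u)),\ \vartheta_{H_0}(u+100M)\big\},
$$

and its initial value is $H_0-1$.

*Step 2: the slope.* We claim that $\operatorname{sl}\Phi_{\mathbf a}\ge c_3$ wherever $-M<\Phi_{\mathbf a}<H_0$, for an absolute constant $c_3>0$. In this range, the clipping function of an active term is locally the identity. If only the second term is active, the slope is $1$. If the first term is active, then $\phi_{\mathbf a}(x)>-M$, and Lemma 5.3 applies. This settles the case where it is the only active term.

Suppose that both terms are active. If $u\le0$, then $D'(u)=0$ and $\operatorname{sl}\phi_{\mathbf a}\ge c_2$. If $u>0$, then $\phi_{\mathbf a}=u+100M+D(u)$, and so

$$
\operatorname{sl}\phi_{\mathbf a}\ge\sqrt{\phi_{\mathbf a}}/4\ge(1+D'(u))/20.
$$

In both cases, there is $d$ with $\|d\|=O(1)$ and $\phi_{\mathbf a}'(x;d)\le-1-D'(u)$. Along $(d,-1)$, both terms have derivative at most $-1$. This proves the claim.

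*Step 3: a solution determines the label.* Fix an absolute $\varepsilon_0\in(0,1/2]$ with $5\sqrt{L_0\varepsilon_0}<c_3$. Let $(x,u)$ be an $\varepsilon_0$-solution for the reference vector of $\mathbf a$, with $L_0$ in (2). The point given by Lemma 2.2 has slope below $c_3$ and value below $H_0$. By Step 2, its value is at most $-M$. Hence $\Phi_{\mathbf a}(x,u)\le-M+1$.

The second term of $\Phi_{\mathbf a}$ now forces $u<0$. Thus $D(u)=0$ and $\phi_{\mathbf a}(x)\le-M+1$. Every block then satisfies $f_{a^\ell}\le-3$, so $h_{a^\ell}<0$ and $\omega_{a^\ell}(y^\ell)>0$. Since the cones are disjoint, $x$ determines $\mathbf a$. A set that serves all labels therefore has at least

$$
(\#\mathcal V)^{NW}\ge Q^{kNW/4}\tag{13}
$$

points.

*Step 4: scaling and parameters.* Replace $F(\cdot)$ by $(\varepsilon/\varepsilon_0)F(\lambda\,\cdot)$, where $\lambda^2:=L\varepsilon_0/(L_0\varepsilon)$, and rescale the starting point and the reference vectors accordingly. The gradients become $L$-Lipschitz, and $\varepsilon$-solutions correspond to the previous $\varepsilon_0$-solutions. The initial gaps are $O(\varepsilon(M+\sqrt k))$, and the squared gradient norms are $O(L\varepsilon(k+M))$. Choose

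$$
W:=\lceil1+\ln T\rceil,\quad N:=\lfloor c_4T/W\rfloor,\quad k:=\lfloor c_4K\rfloor,\quad Q:=\lfloor p^{1/16}\rfloor.
$$

Since $T\le K\le T^2$ and $L\varepsilon K\le G^2$, Assumption 2.1 holds for a small absolute $c_4\in(0,1)$ and all large $T$. For such $T$, the initial requirements on $k,Q,N,W$ also hold.

We have $NW\le T$, $k\le T^2$ and $4^W=O(T^{1.39})$. By Lemma 5.1, for large $T$,

$$
\#\mathcal P+1\le T^7Q^2\le p.
$$

The number of variables, $N(WkQ+n_1)+1$, satisfies the same bound. Finally, $kNW\ge c_4^2KT/4$ and $Q\ge p^{1/32}$ for large $T$, so (13) proves the theorem. □

Theorems 4.1 and 5.1 together establish (1). They also show that serving all $r$-scalarizations, including nonconvex ones, changes the exponent by at most a constant factor compared with serving only the functions $U_C$.

## 6 Critical frontiers and Pareto frontiers

Under strong convexity, a critical frontier approximates the entire Pareto frontier in the usual sense.

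**Proposition 6.1.** *Suppose that Assumption 2.1 holds with $G=\infty$ and that every $F_i$ is $\mu$-strongly convex. For every $x^*\in\mathbb R^n$, each $(\varepsilon,r)$-critical frontier contains a point $x$ such that $F_i(x)\le F_i(x^*)+2L\varepsilon/\mu$ for at least $m-r+1$ indices $i$.*

*Proof.* Let $x$ be an $\varepsilon$-solution for $U_C$ with $C=F(x^*)$, and put $\tau:=\mu/(2L)\le1/2$. Strong convexity gives

$$
JF(x)(x^*-x)\le F(x^*)-F(x)-\tfrac\mu2\|x^*-x\|^2\mathbf 1.
$$

With $d=\tau(x^*-x)$ in (2), the quadratic terms cancel, and $-\varepsilon\le-\tau\operatorname{top}_r(F(x)-F(x^*))$. So fewer than $r$ entries of $F(x)-F(x^*)$ exceed $2L\varepsilon/\mu$. □

Without convexity, no list of polynomial size can approximate every point in all objectives.

**Proposition 6.2.** *For $m\ge2$ and $0<\varepsilon<\Delta$, some problem with $n=1$ satisfies Assumption 2.1 and has the following property. If a set contains, for each $x^*$, a point $x$ with $F(x)\le F(x^*)+\varepsilon\mathbf 1$, then it has at least $\binom m{\lfloor m/2\rfloor}$ points.*

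*Proof.* Enumerate the subsets of $\{1,\dots,m\}$ of size $\lfloor m/2\rfloor$ as $I_1,I_2,\dots$, and let

$$
F_i(x):=-\Delta\sum_{j:\,i\in I_j}b(x/\lambda-j).
$$

Assumption 2.1 holds for large $\lambda$. If $F(x)\le F(\lambda j)+\varepsilon\mathbf 1$, then $F_i(x)<0$ for all $i\in I_j$. Since no other enumerated set contains $I_j$, this forces $|x/\lambda-j|<1/2$. Distinct $j$ therefore need distinct points. □

## 7 Conclusion

For smooth objectives that are bounded below, one list of size polynomial in $m$ contains an approximately critical, non-worsening point for every monotone, translation-equivariant scalarization. We determined the degree of this polynomial up to an absolute constant factor. If no objective carries a weight above $1/r$, the bounds depend on $m$ only through $m/r$.

These are worst-case results. Algorithm 1 needs $L$ and $\Delta$, and it is not practical for small $\varepsilon$. Theorem 5.1 shows that substantially shorter lists require more structure in the problem or a smaller class of preferences. That theorem assumes $m/r\ge T^8$, and the optimal dependence on $\varepsilon$ for smaller $m/r$ remains open.
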